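# Worst-Case Rates of the Nonlinear Forward-Backward Algorithm with Decreasing Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maulén, Roldán, and Vega proved that the Nonlinear Forward-Backward (NFB) algorithm converges with decreasing inertial parameters, and they observed that such parameters speed it up in practice. In this article, we determine how much speed-up can be guaranteed in composite convex minimization. For every number $N$ of iterations and every nonincreasing sequence of inertial parameters in $[0,1]$, we compute the worst-case objective gap of the last iterate up to absolute constants. If only the initial distance to a solution is bounded, no such sequence improves on the order $1/N$. If the domain is bounded, the best possible normalized gap is $(3/2+o(1))\log N/N^2$, and the constant parameter $1-3\log N/N$ attains it. We also consider FISTA with its inertial parameters taken in reverse order. This method has the same output as FISTA on quadratic problems, but its worst-case gap has exact order $N^{-3/2}$ on bounded domains and does not tend to zero in general.

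**Keywords.** *Operator splitting, inertial methods, convex optimization, worst-case complexity*

2020 *Mathematics Subject Classification.* 47H05, 65K05, 90C25, 90C60

## 1. Introduction

This article concerns the speed of the Nonlinear Forward-Backward algorithm (NFB) [8, 11] when its inertial parameters decrease along the iterations. We measure this speed on the following problem.

**Problem 1.1.** *Let $\mathcal H$ be a real Hilbert space, let $f\colon\mathcal H\to\,]-\infty,+\infty]$ be proper, lower semicontinuous, and convex, and let $h\colon\mathcal H\to\mathbb R$ be convex with a $1/\beta$-Lipschitz gradient, where $\beta>0$. The goal is to minimize $F=f+h$, which is assumed to have a minimizer $z^*$.*

Given a step-size $\gamma>0$, kernels $M_n\colon\mathcal H\to\mathcal H$, and $z_{-1}=z_0\in\mathcal H$, the inertial NFB of Maulén, Roldán, and Vega [16] reads
$$
\left\lfloor\begin{aligned}
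&y_n=z_n+\alpha_n(z_n-z_{n-1}),\\
&x_{n+1}=(M_n+\partial f)^{-1}(M_n-\nabla h)y_n,\\
&z_{n+1}=y_n-\gamma(M_ny_n-M_nx_{n+1}).
\end{aligned}\right.\tag{1.1}
$$
Several classical methods correspond to specific kernels.

- **Forward-Backward (FB)**: take $M_n=\mathrm{Id}/\gamma$. With $\gamma\le\beta$ and the increasing parameters $\alpha_n=(n-1)/(n+2)$, this is FISTA, whose objective gap after $N$ iterations is $O(1/N^2)$ [6, 18].
- **Forward-Backward-Half-Forward (FBHF)** [7]: write $f=f_1+f_2$, with both terms convex and $f_2$ smooth, and take $M_n=\mathrm{Id}/\gamma-\nabla f_2$.
- **Forward-Backward-Forward (FBF)** [20]: this is the previous case with $h=0$.

Most analyses of inertial methods assume that $(\alpha_n)$ is nondecreasing. In [16, Theorem 3.9], convergence is proved for decreasing sequences, and such sequences perform best in most of the experiments of that paper. Its authors point out that no general rule for choosing them is available. This suggests a question: *does acceleration require the inertial parameters to increase, and if so, what exactly is lost when they decrease?*

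Earlier results do not settle this question. For constant inertia, an $O(1/N)$ bound for averaged iterates appears in [10]. Arjevani and Shamir [2] proved that time-invariant methods cannot do better than $1/N$, but their coefficients may not depend on $N$. Lower bounds for parameters depending on $N$ were obtained in [15] for a different algorithm, the heavy-ball method. Decreasing parameters depending on $N$ occur in OGM-G [12] and FISTA-G [14], which are designed to make the gradient small. H-duality [13] explains such methods as time reversals of methods for the objective gap. For linear operators, a method and its reversal can have the same last iterate [22]. This also happens here (Proposition 4.2), so quadratic problems cannot distinguish decreasing from increasing inertia.

Normalize $\gamma=1$, and let the parameters be nonincreasing in $[0,1]$ and free to depend on $N$. Under a step-size condition which includes the usual one for FISTA, our contributions are the following.

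- If $\|z_0-z^*\|\le1$, we give the order of the worst-case gap for every sequence. This gap is never below $1/(8N)$ (Theorem 3.6).
- If, in addition, $\operatorname{dom}f$ lies in the unit ball around $z^*$, we again give the order for every sequence (Theorem 3.10).
- In the latter setting, the best achievable gap is asymptotic to $\frac32\log N/N^2$ (Theorem 3.12). Thus decreasing inertia accelerates, but it loses exactly one logarithm with respect to FISTA.
- We compute the rates of reversed FISTA, and we tune one of the sequences of [16] so that it has the optimal order (Section 4).

Section 2 fixes the notation and collects two lemmas on sequences. The main results are proved in Section 3. Section 4 treats particular algorithms and inertial sequences, and Section 5 concludes.

## 2. Preliminaries and Notation

We follow the notation of [5]. In particular, $\iota_\Omega$ is the indicator function of a set $\Omega$ and $\operatorname{prox}_f=(\mathrm{Id}+\partial f)^{-1}$. The letter $C$ denotes positive absolute constants, which may change from line to line. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants. For $w,z\in\mathcal H$ and $\theta\in\mathbb R$,
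$$
\theta\|w\|^2+\theta(\theta-1)\|w-z\|^2=\|z+\theta(w-z)\|^2+(\theta-1)\|z\|^2.\tag{2.1}
$$
Set $B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. If $\psi$ is convex with a $1$-Lipschitz gradient, then so is $\frac12\|\cdot\|^2-\psi$, and [5, Theorem 18.15]
$$
\tfrac12\|\nabla\psi(x)-\nabla\psi(y)\|^2\le B_\psi(x,y)\le\tfrac12\|x-y\|^2.\tag{2.2}
$$

For $N\ge2$, let $\mathcal A_N$ be the set of sequences $\alpha=(\alpha_1,\dots,\alpha_{N-1})$ with $1\ge\alpha_1\ge\dots\ge\alpha_{N-1}\ge0$. Given $\alpha\in\mathcal A_N$, set $t_N=1$ and $t_n=1+\alpha_nt_{n+1}$ for $1\le n<N$. This is a finite-horizon version of the sequence used by Attouch and Cabot [3]. For $1\le n\le N$, define
$$
S_n=\sum_{k=n}^Nt_k,\qquad \pi_n=\prod_{k=1}^{n-1}\alpha_k,\qquad q_n=\frac{\pi_n^{2/3}t_n^2}{t_1},\qquad n^*=\min\{n\mid q_n\le1\}.\tag{2.3}
$$
The index $n^*$ exists because $q_N\le1$.

**Lemma 2.1.** *Let $\alpha\in\mathcal A_N$. The following hold.*

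1. *$1\le t_n\le N-n+1$. For $n<N$, $0\le t_n-t_{n+1}\le1$ and $1-\alpha_n\le1/t_{n+1}$. In particular, $(q_n)$ is nonincreasing.*
2. *$\sum_{n=1}^N\pi_n^{2/3}\le\frac32t_1$.*
3. *If $k=\lceil t_1/2\rceil$, then $\pi_k\ge1/2$ and $q_k\ge t_1/4$.*
4. *If $K\ge1$ and $q_n\le K$, then $S_n\le(1+8K^{5/2})S_{n^*}$.*

*Proof.* (1) We have $t_n=\sum_{k=0}^{N-n}\alpha_n\cdots\alpha_{n+k-1}$. This gives the first bounds, and a termwise comparison gives $t_n\ge t_{n+1}$. The rest follows from $t_n-t_{n+1}=1-(1-\alpha_n)t_{n+1}$.

(2) Since $\alpha_n^{2/3}\le(2\alpha_n+1)/3$, we have $t_n-\alpha_n^{2/3}t_{n+1}\ge\frac23+\frac13(t_n-t_{n+1})\ge\frac23$. Multiply by $\pi_n^{2/3}$, sum over $n<N$, and use $t_N=1$.

(3) We have $\pi_kt_k=t_1-\sum_{i<k}\pi_i\ge t_1/2$. Now use $t_k\le t_1$ and $\pi_k^{2/3}\ge\pi_k^2$.

(4) We may assume that $n<m:=n^*$. Then $q_{m-1}>1\ge q_n/K$, so $\pi_{m-1}/\pi_n\ge K^{-3/2}$ and $t_n^2\le Kt_{m-1}^2\le4Kt_m^2$. Hence $t_n=\sum_{k\ge n}\pi_k/\pi_n\ge(m-n)K^{-3/2}$, and
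$$S_n-S_m\le(m-n)t_n\le K^{3/2}t_n^2\le4K^{5/2}t_m^2.$$
Finally, summing $t_k^2-t_{k+1}^2\le2t_k$ gives $t_m^2\le2S_m$. ∎

**Lemma 2.2.** *Let $\alpha\in\mathcal A_N$, $\tau\ge0$, and $1\le m<m'\le N$. Let $s_{m-1},\dots,s_{m'}$ be real numbers such that*
$$s_{k+1}=s_k+\alpha_k(s_k-s_{k-1})-\tau\qquad(m\le k<m').$$

1. *For $m\le k\le m'$, we have $s_k\ge\min\{s_m,s_{m'}\}$.*
2. *Suppose that $m'=N$, and set $\bar s=s_{m-1}+t_m(s_m-s_{m-1})$. Then $s_N=\bar s-\tau S_{m+1}$. If $s_m\ge s_{m-1}$, then $s_k\le\bar s$ for every $k$.*

*Proof.* (1) Once an increment $s_k-s_{k-1}$ is nonpositive, so are all the later ones.

(2) The quantity $s_{k-1}+t_k(s_k-s_{k-1})$ decreases by $\tau t_{k+1}$ when $k$ increases by one, and it equals $s_N$ at $k=N$. The last claim follows by summing $s_k-s_{k-1}\le\alpha_m\cdots\alpha_{k-1}(s_m-s_{m-1})$. ∎

## 3. Nonlinear Forward-Backward with Decreasing Inertia

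We use the Lipschitz condition on the kernels from [17, 16], together with a bound on the step-size.

**Assumption 3.1.** *In Problem 1.1, the numbers $\gamma>0$ and $\zeta\ge0$ satisfy $\gamma/\beta+4\zeta\le1$, and every operator $\gamma M_n-\mathrm{Id}$ is $\zeta$-Lipschitz.*

**Algorithm 3.2.** *Under Assumption 3.1, let $\alpha\in\mathcal A_N$ and $z_{-1}=z_0\in\mathcal H$. Run (1.1) for $n=0,\dots,N-1$ and return $x_N$.*

**Remark 3.3.** The value of $\alpha_0$ is irrelevant. The point $x_{n+1}$ is well defined, since it is the fixed point of the contraction $x\mapsto\operatorname{prox}_{\gamma f}(x-\gamma M_nx+\gamma(M_n-\nabla h)y_n)$. The linear metric of [16] can be absorbed into the inner product. The relaxation parameter $\lambda_n$ and the step-size $\gamma_n$ of [16] act only through their product, so relaxation is covered whenever $\lambda_n\gamma_n\equiv\gamma$ satisfies Assumption 3.1.

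**Definition 3.4.** For $\alpha\in\mathcal A_N$, let $\mathcal W(\alpha)$ be the supremum of
$$\frac{\gamma\,(F(x_N)-F(z^*))}{R^2}$$
over all $R>0$ and all instances of Algorithm 3.2 with $\|z_0-z^*\|\le R$. Let $\mathcal W_b(\alpha)$ be the same supremum over the instances which also satisfy $\|x-z^*\|\le R$ for every $x\in\operatorname{dom}f$.

After a translation and a rescaling, we assume throughout this section that
$$\gamma=R=1,\qquad z^*=0,\qquad F(0)=0.$$
Then $\nabla h$ is $1$-Lipschitz. For $1\le n\le N$, set $d_n=z_n-z_{n-1}$, $e_n=z_n-x_n$, $g_n=y_{n-1}-z_n$, and
$$
\kappa_n=\tfrac12\|x_n-y_{n-1}\|^2-B_h(x_n,y_{n-1}),\qquad \Phi_n=F(x_n)+\tfrac13\kappa_n,\qquad E_n=\Phi_n+\tfrac12\|d_n\|^2.
$$
The next proposition contains the basic estimates. Its last item adapts the Lyapunov function of FISTA [6, 3].

**Proposition 3.5.** *The iterates of Algorithm 3.2 have the following properties.*

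1. *$\|e_n\|^2\le\kappa_n/8$. The vector $v_n=g_n-\nabla h(y_{n-1})+\nabla h(x_n)$ belongs to $\partial F(x_n)$, and $\|v_n\|^2\le4\kappa_n$.*
2. *We have*
$$\Phi_{n+1}+\tfrac12\|z_{n+1}\|^2\le\tfrac12\|y_n\|^2\qquad(0\le n<N),\tag{3.1}$$
$$E_{n+1}+\tfrac14\kappa_{n+1}+B_h(x_n,y_n)+\tfrac{1-\alpha_n^2}{2}\|d_n\|^2\le E_n\qquad(1\le n<N).\tag{3.2}$$
*In particular, $F(x_N)\le E_N\le\dots\le E_1\le2$.*
3. *Let $\theta_1\ge\dots\ge\theta_N\ge1$ satisfy $\theta_n=1+\alpha_n\theta_{n+1}$. Set $u_n=z_{n-1}+\theta_nd_n$ and $H_n=\theta_n^2(\Phi_n+E_n)+\frac12\|u_n\|^2$. Then*
$$H_{n+1}+\theta_nE_n\le H_n,\tag{3.3}$$
$$\big|\sqrt{2H_n}-\|w\|\big|\le4\theta_n\sqrt{E_n}\quad\text{for }w\in\{z_{n-1},z_n,x_n\}.\tag{3.4}$$

*Proof.* (1) Set $r_n=\|x_n-y_{n-1}\|$. By (1.1), $g_n-\nabla h(y_{n-1})\in\partial f(x_n)$, so $v_n\in\partial F(x_n)$. Also $e_n=(\mathrm{Id}-M_{n-1})y_{n-1}-(\mathrm{Id}-M_{n-1})x_n$. Assumption 3.1 gives $\zeta\le1/4$ and
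$$\|e_n\|\le\zeta r_n,\qquad\|g_n\|\le\tfrac54r_n,\qquad\kappa_n\ge\tfrac12(1-1/\beta)r_n^2\ge2\zeta r_n^2.\tag{3.5}$$
Thus $\|e_n\|^2\le\kappa_n/8$. Applying (2.2) to $\frac12\|\cdot\|^2-h$ gives $\|v_n+e_n\|^2\le2\kappa_n$, and therefore $\|v_n\|\le2\sqrt{\kappa_n}$.

(2) For $u\in\operatorname{dom}f$, the subgradient inequality for $f$ yields
$$F(x_{n+1})-F(u)\le\langle g_{n+1},x_{n+1}-u\rangle+B_h(x_{n+1},y_n)-B_h(u,y_n).$$
Moreover, $2\langle g_{n+1},x_{n+1}-u\rangle=\|y_n-u\|^2-\|z_{n+1}-u\|^2-r_{n+1}^2+\|e_{n+1}\|^2$. Hence
$$F(x_{n+1})+\tfrac{15}{16}\kappa_{n+1}+B_h(u,y_n)\le F(u)+\tfrac12\|y_n-u\|^2-\tfrac12\|z_{n+1}-u\|^2.$$
The choice $u=0$ gives (3.1). For $u=x_n=z_n-e_n$, the right-hand side equals
$$F(x_n)+\tfrac{\alpha_n^2}{2}\|d_n\|^2-\tfrac12\|d_{n+1}\|^2+\langle g_{n+1},e_n\rangle.$$
By (3.5), $\langle g_{n+1},e_n\rangle\le\frac54\zeta r_{n+1}r_n\le\frac5{16}(\kappa_{n+1}+\kappa_n)$. Since $\frac5{16}\le\frac13$ and $\frac{10}{16}\ge\frac13+\frac14$, we obtain (3.2). Finally, (3.1) with $n=0$ gives $E_1\le\Phi_1+\|z_1\|^2+\|z_0\|^2\le2$.

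(3) Write $\theta=\theta_{n+1}$. By (3.2),
$$\Phi_{n+1}+\tfrac12\|z_{n+1}-z_n\|^2\le\Phi_n+\tfrac12\|y_n-z_n\|^2.\tag{3.6}$$
Add $\theta$ times (3.1) to $\theta(\theta-1)$ times (3.6). Using (2.1), $z_n+\theta(y_n-z_n)=u_n$, and $1\le\theta\le\theta_n$, we get
$$\theta^2\Phi_{n+1}+\tfrac12\|u_{n+1}\|^2\le(\theta_n^2-\theta_n)\Phi_n+\tfrac12\|u_n\|^2.$$
Inequality (3.6) also gives
$$\theta^2E_{n+1}\le\theta_n^2\Phi_n+\tfrac12(\theta_n-1)^2\|d_n\|^2\le\theta_n^2E_n-\tfrac{\theta_n}2\|d_n\|^2.$$
The sum of these two inequalities is (3.3). For (3.4), note that $0\le\sqrt{2H_n}-\|u_n\|\le2\theta_n\sqrt{E_n}$. Since $\|d_n\|$ and $\|e_n\|$ are at most $\sqrt{2E_n}$, we also have $\|u_n-w\|\le\theta_n\sqrt{2E_n}$ for each of the three points $w$. ∎

Take $\theta_n=t_n$, sum (3.3) from $m$ to $N-1$, and use $H_N\ge E_N$. Together with (3.4), this gives
$$
F(x_N)\le\frac{\big(\min\{\|z_{m-1}\|,\|x_m\|\}+4t_m\sqrt{E_m}\big)^2}{2S_m}\qquad(1\le m\le N).\tag{3.7}
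$$
Our first theorem shows that decreasing inertia cannot accelerate on the full class of problems.

**Theorem 3.6.** *For every $N\ge2$ and $\alpha\in\mathcal A_N$,*
$$\frac{t_1^2}{16S_1}\le\mathcal W(\alpha)\le\frac{23\,t_1^2}{S_1}\qquad\text{and}\qquad\mathcal W(\alpha)\ge\frac1{8N}.$$

*Proof.* The upper bound is (3.7) with $m=1$ and $E_1\le2$. For the lower bounds, take $\mathcal H=\mathbb R$, $h=0$, and $M_n=\mathrm{Id}$, so that $x_{n+1}=z_{n+1}=\operatorname{prox}_fy_n$. We use linear functions with a small slope, as in [9, 19].

First, let $f(x)=\tau x+\iota_{[0,1]}(x)$ with $\tau=1/(2S_1)$, and let $z_0=1$. By Lemma 2.2, the iterates computed without the constraint decrease from $1$ to $1-\tau S_1=1/2$. They are therefore the actual iterates, and
$$\mathcal W(\alpha)\ge\mathcal W_b(\alpha)\ge\frac1{4S_1}.\tag{3.8}$$

Second, let $f(x)=\tau x+\iota_{[0,+\infty[}(x)$ with $\tau=(t_1-1)/(2S_2)$, and let $z_0=-1$. Then $z_1=0$. By Lemma 2.2, the subsequent unconstrained iterates are nonnegative and end at $(t_1-1)/2$. Hence $\mathcal W(\alpha)\ge(t_1-1)^2/(4S_2)$.

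We conclude by using $\max\{1,(t_1-1)^2\}\ge\max\{t_1^2/4,\,t_1/2\}$ and $S_2\le S_1\le Nt_1$. ∎

For $\alpha=0$, (3.1) and (3.6) give $\mathcal W(0)\le1/(2N)$. Thus decreasing inertia improves the worst case by a factor of at most four.

### 3.1. Bounded domains

In the second example above, the iterates travel a distance of order $t_1$ away from the solution. A bounded domain prevents this. In view of (3.7), we must then find the first time $m$ at which $t_m^2E_m$ is of order one. The next proposition provides two decay estimates for $E_m$. The exponent $2/3$ in the second one also governs Nesterov's method with subcritical damping [4, 1].

**Proposition 3.7.** *Suppose that $\operatorname{dom}f$ lies in the closed unit ball. The following hold.*

1. *$E_n\le C/n$ for $1\le n\le N$.*
2. *If $1\le k<m\le N$ and $\alpha_{m-1}\ge1/2$, then*
$$E_m\le2(\pi_m/\pi_k)^{2/3}E_k+C(1-\alpha_{m-1})^2.$$

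*Proof.* (1) Set $\Delta_n=E_n-E_{n+1}$ and $p_n=\nabla h(x_n)$. Since $d_{n+1}=\alpha_nd_n-g_{n+1}$,
$$b_n:=d_{n+1}-d_n-(p_{n+1}-p_n)=-(1-\alpha_n)d_n-v_{n+1}-(\nabla h(y_n)-p_n).$$
By (3.2), (2.2), and Proposition 3.5(1), we have $\|b_n\|\le C\sqrt{\Delta_n}$ and $F(x_{n+1})\le\langle v_{n+1},x_{n+1}\rangle\le4\sqrt{\Delta_n}$.

Let $Q_n=\langle d_n,x_n\rangle-B_h(0,x_n)$, so that $|Q_n|\le3$. We have the identity
$$B_h(0,x_{n+1})-B_h(0,x_n)=B_h(x_n,x_{n+1})+\langle p_{n+1}-p_n,x_n\rangle.$$
Together with (2.2), it gives
$$
\begin{aligned}
Q_{n+1}-Q_n&=\langle d_{n+1},x_{n+1}-x_n\rangle-B_h(x_n,x_{n+1})+\langle b_n,x_n\rangle\\
&\ge\tfrac12\|d_{n+1}\|^2-\tfrac12\|e_{n+1}-e_n\|^2-\|b_n\|.
\end{aligned}
$$
Therefore $E_{n+1}\le Q_{n+1}-Q_n+C\sqrt{\Delta_n}+\kappa_n+\kappa_{n+1}$. By (3.2), $\sum_n\kappa_n\le7E_1$. If $2k\le N$, summing over $k\le n<2k$ and applying the Cauchy–Schwarz inequality gives
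$$2kE_{2k}\le C\big(1+\sqrt{kE_k}\big).$$
By induction, $kE_k$ is bounded by an absolute constant along the powers of two. The claim follows because $(E_n)$ is nonincreasing.

(2) Set $V_n=\langle d_n,z_{n-1}\rangle$. Since $\|e_n\|\le1$, all the points $z_n$ have norm at most $2$, so $|V_n|\le3\sqrt{E_n}$. Expanding the squares in (3.1) gives
$$E_{n+1}+V_{n+1}-\alpha_nV_n\le\tfrac12\alpha_n(2+\alpha_n)\|d_n\|^2.\tag{3.9}$$
For $n<m$, set $c_n=\alpha_n^{-2/3}-1$. This sequence is nondecreasing, and $\frac23(1-\alpha_n)\le c_n\le2(1-\alpha_n)\le1$. Moreover, $c_n\alpha_n(2+\alpha_n)\le1-\alpha_n^2$, because
$$(1+2\alpha_n)^3-\alpha_n(2+\alpha_n)^3=(1-\alpha_n)^3(1+\alpha_n)\ge0.$$
Adding $c_n$ times (3.9) to (3.2), we obtain
$$(1+c_n)E_{n+1}\le E_n-c_n(V_{n+1}-\alpha_nV_n).$$
Multiply by $w_n=\pi_n^{-2/3}$ and note that $w_{n+1}=(1+c_n)w_n$. Summation gives, for $k<j\le m$,
$$w_jE_j\le w_kE_k+\alpha_kc_kw_kV_k-c_{j-1}w_{j-1}V_j+\sum_{n=k+1}^{j-1}\Big(\alpha_nc_n-\frac{c_{n-1}}{1+c_{n-1}}\Big)w_nV_n.$$
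The bracket has absolute value at most $c_n-c_{n-1}+\frac52c_n^2$. In addition, $c_n\sqrt{w_n}\le3(\sqrt{w_{n+1}}-\sqrt{w_n})$. Set $\Lambda=\max_{k\le j\le m}w_jE_j$, so that $w_n|V_n|\le3\sqrt{w_n\Lambda}$. Bounding $\sqrt{w_n}$ by $\sqrt{w_m}$ in the terms $c_n-c_{n-1}$, and $c_n^2$ by $c_{m-1}c_n$, we are left with telescoping sums. Hence
$$\Lambda\le w_kE_k+Cc_{m-1}\sqrt{w_m\Lambda}.$$
Thus $w_mE_m\le\Lambda\le2w_kE_k+Cc_{m-1}^2w_m$, which is the claim. ∎

We now construct a problem on which both estimates are sharp. The iterates will describe a sequence of planar loops through the minimizer. Each loop leaves the minimizer along one coordinate axis and returns with a velocity along the next one. The use of new coordinates allows the slopes of the objective to decrease with the energy without destroying convexity. The following lemma builds one loop. In it, all the constants implicit in $O(\cdot)$ are absolute.

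**Lemma 3.8.** *There exists $\varepsilon_0>0$ with the following property. Let $\alpha\in\mathcal A_N$, and let $n,\ell\ge1$ be integers with $n+2\ell\le N$. Suppose that $0\le\mu'\le1-\alpha_k\le\mu$ for $n\le k<n+2\ell$, and that $\varepsilon:=1/\ell+\mu\ell\le\varepsilon_0$. Then there exist vectors*
$$G^+=\tfrac12(3,1)+O(\varepsilon),\qquad G^-=-\tfrac12(1,3)+O(\varepsilon)$$
*such that, with $G_k=G^+$ for $k\le\ell$ and $G_k=G^-$ for $k>\ell$, the sequences in $\mathbb R^2$ defined by*
$$\xi_0=0,\quad\delta_0=(1,0),\quad\delta_k=\alpha_{n+k-1}\delta_{k-1}-G_k/\ell,\quad\xi_k=\xi_{k-1}+\delta_k\quad(1\le k\le2\ell)\tag{3.10}$$
*satisfy the following.*

1. *$\xi_{2\ell}=0$ and $\delta_{2\ell}=(0,\rho)$, where $\rho=1+O(\varepsilon)$.*
2. *$\xi_k\in[0,\ell/2]\times[-\ell/2,0]$ and $\langle G_k,\xi_k\rangle=\max\{\langle G^+,\xi_k\rangle,\langle G^-,\xi_k\rangle\}$.*
3. *$\rho^{-1}\ge1+\mu'\ell/4$ and $\log\rho^{-2}\le\frac43\mu\ell+C(\mu^2\ell^2+1/\ell)$.*

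*Proof.* (1) Consider one coordinate of (3.10), in which $\delta_0$, $G^+$, and $G^-$ have entries $v$, $b$, and $b'$. Its solution is linear in $(v,b,b')$. Let $X$ be the $C^1$ function on $[0,2]$ with $X(0)=0$, $\dot X(0)=v$, $\ddot X=-b$ on $]0,1[$, and $\ddot X=-b'$ on $]1,2[$. Every product of consecutive inertial parameters in (3.10) lies in $[1-2\mu\ell,1]$. Solving the recursion and comparing sums with integrals, we see that this coordinate of $(\delta_k,\xi_k/\ell)$ differs from $(\dot X(k/\ell),X(k/\ell))$ by $O(\varepsilon)(|v|+|b|+|b'|)$. Moreover,
$$X(1)=v-\tfrac12b,\qquad\dot X(2)=v-b-b',\qquad X(2)=2v-\tfrac32b-\tfrac12b'.$$

In the first coordinate, $v=1$, and we require the final position and the final velocity to vanish. For $X$, this linear system is nonsingular, with solution $(b,b')=(\frac32,-\frac12)$ and $X(1)=\frac14$. For small $\varepsilon_0$, the discrete system therefore has a solution within $O(\varepsilon)$ of this one.

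In the second coordinate, $v=0$. Take $b=\frac12$ and choose $b'=-\frac32+O(\varepsilon)$ so that the final position vanishes. For $(b,b')=(\frac12,-\frac32)$, we have $X(1)=-\frac14$ and $\dot X(2)=1$. Now multiply the whole second coordinate by $\lambda>0$. Then
$$\langle G^+-G^-,\xi_\ell\rangle/\ell=\big(\tfrac12+O(\varepsilon)\big)-\lambda^2\big(\tfrac12+O(\varepsilon)\big).$$
We choose $\lambda=1+O(\varepsilon)$ so that this quantity vanishes.

(2) For both limiting choices of $(v,b,b')$, we have $\max|X|=1/3$. This gives the bounds $\ell/2$, and it remains to check the signs.

In the first coordinate, the final increment is zero and $b'<0$. By backward induction, the increments are nonpositive on the second half, so this coordinate is nonnegative there. Lemma 2.2(1) shows that it is nonnegative on the first half. The second coordinate decreases from zero on the first half. Lemma 2.2(1), applied to its negative, shows that it is nonpositive on the second half.

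Finally, the scalar sequence $\langle G^+-G^-,\xi_k\rangle$ vanishes at $k=0,\ell,2\ell$, and $\langle G^+-G^-,G^\pm\rangle=\pm4+O(\varepsilon)$. By Lemma 2.2(1), this sequence is nonnegative for $k\le\ell$ and nonpositive for $k\ge\ell$.

(3) Take squared norms in $\delta_k+G_k/\ell=\alpha_{n+k-1}\delta_{k-1}$ and sum. Since $\sum_k\langle G_k,\delta_k\rangle=\langle G^+-G^-,\xi_\ell\rangle=0$, we obtain
$$\rho^2=1-\sum_{k=1}^{2\ell}(1-\alpha_{n+k-1}^2)\|\delta_{k-1}\|^2-\frac{\|G^+\|^2+\|G^-\|^2}{\ell}.$$
For both limiting choices, $\int_0^2\dot X^2=\frac14+\frac1{12}=\frac13$. Hence $\sum_k\|\delta_{k-1}\|^2=(\frac23+O(\varepsilon))\ell$. Using $\mu'\le1-\alpha_{n+k-1}^2\le2\mu$ and $\mu\le1/\ell$, we find
$$1-\tfrac43\mu\ell-C(\mu^2\ell^2+1/\ell)\le\rho^2\le1-\tfrac12\mu'\ell.$$
Both claims follow for small $\varepsilon_0$. ∎

**Proposition 3.9.** *For every $\eta\in\,]0,1/2]$, $N\ge2$, and $\alpha\in\mathcal A_N$, there exists $n\in\{1,\dots,N\}$ such that*
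$$q_n\le\frac C{\eta^2}\qquad\text{and}\qquad\mathcal W_b(\alpha)\ge\frac{1-\eta^2}{4S_n}.$$

*Proof.* Fix a sufficiently small absolute constant $\varepsilon_0\le1/12$ in Lemma 3.8, so that in particular $\rho\ge1/2$. Set $K=4/\varepsilon_0\ge48$.

*Step 1: a chain of loops.* We define times $n_j$ and speeds $\nu_j$, starting from $n_1=1$, $\nu_1=\eta/K$, and $\mu_0=0$. Suppose that $\nu_j\le\nu_1$ and $\nu_jt_{n_j}\ge K$. Set
$$\ell_j=\lfloor\eta/\nu_j\rfloor,\qquad n_{j+1}=n_j+2\ell_j,\qquad\mu_j=1-\alpha_{n_{j+1}-1}.$$
Then $K/2\le\eta/(2\nu_j)\le\ell_j\le t_{n_j}/K$. Lemma 2.1(1) gives $n_{j+1}\le N$, $t_{n_{j+1}}\ge t_{n_j}/2$, and $\mu_j\le2/t_{n_j}$. Hence $1/\ell_j+\mu_j\ell_j\le\varepsilon_0$.

Apply Lemma 3.8 with $(n,\ell,\mu',\mu)=(n_j,\ell_j,\mu_{j-1},\mu_j)$. Denote its output by $G_j^\pm$, $\xi_{j,k}$, and $\rho_j$, and set $\nu_{j+1}=\rho_j\nu_j\in[\nu_j/2,\nu_j]$. Let $J$ be the first index such that $\nu_Jt_{n_J}<K$, and put $n=n_J$.

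If $J=1$, then $q_1=t_1<K^2/\eta^2$, and (3.8) proves the proposition. From now on, $J\ge2$. Then
$$K/4\le\nu_Jt_n<K.\tag{3.11}$$

*Step 2: the bound on $q_n$.* Set $P_j=\pi_{n_j}^{2/3}\eta^2/\nu_j^2$. For $j<J$, we have $\eta^2/\nu_j^2\le4\ell_j^2$ and $\pi_{n_{j+1}}\le\pi_{n_j}e^{-2\mu_{j-1}\ell_j}$. Thus Lemma 3.8(3) yields
$$P_{j+1}\le e^{\omega_j}\big(P_j+C\ell_j\pi_{n_j}^{2/3}\big),\qquad\omega_j=\tfrac43\ell_j(\mu_j-\mu_{j-1})+C\mu_j^2\ell_j^2\ge0.\tag{3.12}$$
The sequences $(\ell_j)$ and $(\mu_j)$ are nondecreasing. Let $\ell=\ell_{J-1}$ and $\mu=\mu_{J-1}$ be their last terms. Then $\sum_j\ell_j(\mu_j-\mu_{j-1})\le\ell\mu\le1$. By the first inequality in Lemma 3.8(3),
$$\sum_{j<J}\mu_{j-1}\ell_j^2\le4\eta\sum_{j<J}\Big(\frac1{\nu_{j+1}}-\frac1{\nu_j}\Big)\le\frac{4\eta}{\nu_J}\le16\ell.$$
Consequently, $\sum_j\mu_j^2\ell_j^2\le\mu(16\ell+\mu\ell^2)\le17$, and so $\sum_j\omega_j\le C$.

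Next, $\pi_k\ge\pi_{n_j}/2$ for the $2\ell_j$ indices $n_j\le k<n_{j+1}$. Lemma 2.1(2) then gives $\sum_j\ell_j\pi_{n_j}^{2/3}\le\frac32t_1$. Since $P_1=K^2$, iterating (3.12) gives $P_J\le Ct_1$. By (3.11),
$$q_n=\frac{P_J(\nu_Jt_n)^2}{\eta^2t_1}\le\frac C{\eta^2}.$$

*Step 3: a convex function generating the loops.* Let $\mathbf e_1,\dots,\mathbf e_J$ be the canonical basis of $\mathbb R^J$, and denote the coordinates of $x\in\mathbb R^J$ by $x^{(j)}$. Identify the plane of the $j$-th loop with $\operatorname{span}(\mathbf e_j,\mathbf e_{j+1})$. Set
$$\hat z_0=-\nu_1\mathbf e_1,\qquad\hat z_{n_j+k}=\nu_j\xi_{j,k}\quad(j<J,\ 0\le k\le2\ell_j),\qquad\mathbf g_j^\pm=\frac{\nu_j}{\ell_j}G_j^\pm.$$
All these points satisfy $\|\hat z_k\|\le\eta$ and $\hat z_k^{(J)}\le0$. For every $j\le J$, we have $\hat z_{n_j}=0$ and $\hat z_{n_j}-\hat z_{n_j-1}=\nu_j\mathbf e_j$. With $\nu=\alpha_n\nu_J$, define
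$$\varphi(x)=\max\Big\{0,\ -\nu_1x^{(1)},\ \tfrac\nu2x^{(J)},\ \max_{j<J}\langle\mathbf g_j^+,x\rangle,\ \max_{j<J}\langle\mathbf g_j^-,x\rangle\Big\}.$$
Putting $\hat z_{-1}=\hat z_0$, we claim that
$$\hat z_{k-1}+\alpha_{k-1}(\hat z_{k-1}-\hat z_{k-2})-\hat z_k\in\partial\varphi(\hat z_k)\qquad(1\le k\le n).\tag{3.13}$$
For $k=1$, this says that $-\nu_1\mathbf e_1\in\partial\varphi(0)$, which is clear. For $n_j<k\le n_{j+1}$, the left-hand side is one of the vectors $\mathbf g_j^\pm$. We must show that it attains the maximum defining $\varphi(\hat z_k)$.

Write $\hat z_k=p\,\mathbf e_j-p'\mathbf e_{j+1}$ with $p,p'\ge0$. By Lemma 3.8(2), this vector gives the larger of the two values $\langle\mathbf g_j^\pm,\hat z_k\rangle$. Since $\frac12\max\{3p-p',3p'-p\}\ge\max\{p,p'\}$, that value is at least
$$(1-C\varepsilon_0)\frac{\nu_j}{\ell_j}\max\{p,p'\}.$$
Consecutive terms of $(\nu_j/\ell_j)$ have ratio $1+O(\varepsilon_0)$. Hence the values given by $\mathbf g_{j-1}^\pm$ and $\mathbf g_{j+1}^\pm$, when these vectors exist, are at most
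$$\big(\tfrac12+C\varepsilon_0\big)\frac{\nu_j}{\ell_j}\max\{p,p'\}.$$
All the remaining terms in $\varphi(\hat z_k)$ are nonpositive. This proves (3.13) for small $\varepsilon_0$.

*Step 4: a last deflection.* We send the iterates into a new direction, along which the slope is small. By (3.11), $t_n\ge12$. Thus $n+2\le N$, $t_{n+1}\ge2$, $\alpha_n\ge1/2$, and $\nu t_{n+1}=\nu_J(t_n-1)\ge11$. Set
$$r=\sqrt{1-\eta^2},\qquad w=\frac r{t_{n+1}},\qquad\tau=\frac r{2S_{n+2}}.$$
Then $\tau\le w\le\min\{\nu/11,\,r/2\}$. In $\mathcal H=\mathbb R^J\times\mathbb R$, define
$$\Omega_0=\{(x,s)\mid\|x\|\le\eta,\ x^{(J)}\le w,\ 0\le s\le r\},\qquad\Omega=\{(x,s)\in\Omega_0\mid x^{(J)}\le s\},$$
$$f(x,s)=\varphi(x)+\tau s+\iota_\Omega(x,s).$$
The domain of $f$ lies in the unit ball, and $\min f=f(0)=0$. Take $h=0$, $M_k=\mathrm{Id}$, and $z_0=(\hat z_0,0)$, so that $x_{k+1}=z_{k+1}=\operatorname{prox}_fy_k$. The vector $(0,-\tau)$ is normal to $\Omega$ at the points with $s=0$. Hence (3.13) gives $z_k=(\hat z_k,0)$ for $k\le n$, and $y_n=(\nu\mathbf e_J,0)$.

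The next iterate is $z_{n+1}=(w\mathbf e_J,w)$. Indeed, this point belongs to $\Omega$, and
$$y_n-(w\mathbf e_J,w)=\big(\tfrac\nu2\mathbf e_J,\tau\big)+(w+\tau)(\mathbf e_J,-1)+\big(\tfrac\nu2-2w-\tau\big)(\mathbf e_J,0).$$
The last two terms are normal to $\Omega$ at this point. Also $\frac\nu2\mathbf e_J\in\partial\varphi(w\mathbf e_J)$, because the $J$-th coordinates of $\mathbf g_{J-1}^\pm$ are at most $\nu_{J-1}/\ell_{J-1}\le\nu/6$.

Finally, let $(s_k)$ be the sequence of Lemma 2.2 with $s_n=0$ and $s_{n+1}=w$. That lemma gives $s_N=r/2$ and $w\le s_k\le r$ for $k>n$. We show by induction that $s_k$ is the last coordinate of $z_k$.

Let $f_0$ be obtained from $f$ by replacing $\Omega$ with $\Omega_0$. This function is separable in $x$ and $s$. If the claim holds up to an index $k>n$, then $\operatorname{prox}_{f_0}y_k$ has last coordinate $s_{k+1}\ge w$. It therefore belongs to $\Omega$, so it equals $\operatorname{prox}_fy_k$. This completes the induction, and
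$$f(z_N)\ge\tau s_N=\frac{1-\eta^2}{4S_{n+2}}\ge\frac{1-\eta^2}{4S_n}.\qquad∎$$

We can now give the order of the worst case for every nonincreasing sequence.

**Theorem 3.10.** *There exists an absolute constant $C$ such that, for every $N\ge2$ and $\alpha\in\mathcal A_N$,*
$$\frac1{C\,S_{n^*}}\le\mathcal W_b(\alpha)\le\frac C{S_{n^*}},$$
*where $S_n$ and $n^*$ are defined in (2.3).*

*Proof.* The lower bound follows from Proposition 3.9 with $\eta=1/2$ and Lemma 2.1(4).

For the upper bound, put $m=n^*$. By (3.7), it suffices to prove that $t_m^2E_m\le C$. This is clear if $t_1\le9$, so suppose that $t_1>9$. By Lemma 2.1(3), the index $k=\lceil t_1/2\rceil$ satisfies $k<m$ and $\pi_k\ge1/2$. Since $q_{m-1}>1$, we have $t_{m-1}>3$. Thus $t_m>2$ and $1-\alpha_{m-1}\le1/t_m<1/2$. The two parts of Proposition 3.7 give
$$t_m^2E_m\le C\,\frac{\pi_m^{2/3}t_m^2}{t_1}+C=C(q_m+1)\le2C.\qquad∎$$

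### 3.2. Optimizing the inertial parameters

To identify the optimal constant, we need a sharper form of (3.7) for constant inertia.

**Proposition 3.11.** *Suppose that $\operatorname{dom}f$ lies in the closed unit ball and that $\alpha_n\equiv1-1/\theta$, where $\theta\ge1$. Then, for $1\le m<N$,*
$$F(x_N)\le\frac{\big(1+28\,\theta\sqrt{E_m}+1/\theta\big)^2}{4\theta(N-m)}.$$

*Proof.* We may assume that $E_N>0$. Apply Proposition 3.5(3) with $\theta_n\equiv\theta$, and set
$$\sigma_n=\sqrt{2H_n},\quad\chi=4\theta\sqrt{E_m},\quad\Gamma=5\chi+\frac{\sigma_m}\theta,\quad u=\frac{E_N}{\sigma_N+\Gamma},\quad L_n=u\theta(N-n).$$
Then $u\theta\le\chi$. For $m\le n\le N$, we have $\sigma_n\le\sigma_m\le1+\chi$ and, by (3.4),
$$\sum_{k=n}^{N-1}\|d_k\|\ge\|z_{n-1}\|-\|z_{N-1}\|\ge\sigma_n-\sigma_N-2\chi.$$
Moreover, $(1-\alpha_k^2)/2\ge(1-1/\theta)/\theta$ and $\|d_k\|^2/\theta\ge2u\|d_k\|-u^2\theta$. Summing (3.2), we obtain
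$$E_n\ge E_N+(1-1/\theta)\,u\,\big(2(\sigma_n-\sigma_N)-4\chi-L_n\big).\tag{3.14}$$

We prove by backward induction that $\sigma_n\ge\sigma_N+L_n$ for $m\le n\le N$. This is trivial for $n=N$. Suppose that it holds for some $n>m$. Then $L_n\le\sigma_m$, and (3.14) gives
$$E_n\ge E_N+u(L_n-\sigma_m/\theta-4\chi)=u(\sigma_N+L_n+\chi).$$
By (3.3) and $\chi\ge u\theta$, it follows that
$$\sigma_{n-1}^2\ge\sigma_n^2+2\theta E_n\ge(\sigma_N+L_n+u\theta)^2=(\sigma_N+L_{n-1})^2.$$
This completes the induction. For $n=m$, we deduce
$$1+7\chi+\frac1\theta\ge\sigma_m+\Gamma\ge(\sigma_N+\Gamma)+\frac{\theta(N-m)E_N}{\sigma_N+\Gamma}\ge2\sqrt{\theta(N-m)E_N}.\qquad∎$$

**Theorem 3.12.** *We have*
$$\lim_{N\to\infty}\ \frac{N^2}{\log N}\ \inf_{\alpha\in\mathcal A_N}\mathcal W_b(\alpha)=\frac32.$$
*The constant sequence $\alpha_n\equiv1-3\log N/N$ attains this limit.*

*Proof.* *Upper bound.* Let $N$ be large, and set $\theta=N/(3\log N)$,
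$$k=\lceil\theta\rceil,\qquad m_0=k+\lceil N/2\rceil,\qquad m=m_0+\lceil N/\sqrt{\log N}\,\rceil.$$
For $\alpha_n\equiv1-1/\theta$, we have $(\pi_{m_0}/\pi_k)^{2/3}\le e^{-N/(3\theta)}=1/N$. Proposition 3.7 gives $E_{m_0}\le C/\theta^2$. With $\theta_n\equiv\theta$, (3.3) and (3.4) yield $(m-m_0)\theta E_m\le H_{m_0}\le C$. Hence $\theta^2E_m\le C/\sqrt{\log N}$. Since $N-m=(1/2+o(1))N$, Proposition 3.11 gives
$$\mathcal W_b(\alpha)\le\frac{1+o(1)}{2\theta N}=\Big(\frac32+o(1)\Big)\frac{\log N}{N^2}.$$

*Lower bound.* Fix $\eta\in\,]0,1/2]$. Let $\alpha\in\mathcal A_N$, and let $n$ be given by Proposition 3.9. If $t_n\le N/\log^2N$, then $S_n\le N^2/\log^2N$.

Otherwise, $q_n\le C/\eta^2$ and $t_1\le N$ imply
$$-\tfrac23\log\pi_n\ge\log\frac{\eta^2N}{C\log^4N}=:\Lambda_N=(1+o(1))\log N.$$
By Lemma 2.1(1), $\alpha_i\ge1-1/t_n\ge e^{-1/(t_n-1)}$ for $i<n$. Therefore $t_n-1\le2(n-1)/(3\Lambda_N)$, and
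$$S_n\le(N-n+1)t_n\le N+\frac{2(N-n+1)(n-1)}{3\Lambda_N}\le N+\frac{N^2}{6\Lambda_N}.$$
In both cases, $S_n\le(1+o(1))N^2/(6\log N)$, uniformly in $\alpha$. By Proposition 3.9, the lower limit in the statement is at least $\frac32(1-\eta^2)$. Now let $\eta\to0$. ∎

## 4. Particular cases

### 4.1. Particular algorithms

Assumption 3.1 holds for FB if $\gamma\le\beta$. If $\nabla f_2$ is $L$-Lipschitz, it holds for FBHF if $\gamma(1/\beta+4L)\le1$, and for FBF if $\gamma L<1/4$. Our lower bounds use only the proximal point algorithm, which is an instance of all three methods. Hence Theorems 3.6, 3.10, and 3.12 hold for each method separately.

**Remark 4.1.** The lower bounds do not depend on nonsmoothness. In each example, take as $h$ the Moreau envelope $y\mapsto\min_u\{f(u)+\frac12\|u-y\|^2\}$. Then replace $f$ by the indicator function of the unit ball, or by $0$ in the unbounded example. Since $\mathrm{Id}-\nabla h$ is the original proximity operator, FB with $\gamma=\beta=1$ generates the same iterates.

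The original objective is at least $\tau s$, where $s$ is the last coordinate, so $h\ge\tau s-\tau^2/2$. A lower bound $c^2/(4S)$, obtained with $\tau=c/(2S)$, thus becomes $\frac{c^2}{4S}(1-\frac1{2S})\ge\frac{c^2}{4(S+1)}$. Consequently, all the orders above and the constant $3/2$ also hold for the inertial projected gradient method.

### 4.2. Reversing the inertial parameters

Reversing the momentum coefficients of a method produces its H-dual [13, 21]. The next proposition is the counterpart for (1.1) of an observation made in [22] for extragradient methods.

**Proposition 4.2.** *Suppose that $M_n\equiv M$ and that the map $T\colon y_n\mapsto z_{n+1}$ in (1.1) is affine. Then any parameters $(\alpha_1,\dots,\alpha_{N-1})$ and their reversal $(\alpha_{N-1},\dots,\alpha_1)$ yield the same point $z_N$.*

*Proof.* Since $Tz^*=z^*$, we may assume that $T$ is linear. Writing the recursion for the pair $(z_n,z_n-z_{n-1})$ gives $z_N=P(T)z_0$. Here $P(s)$ is the upper left entry of $UD_{N-1}U\cdots UD_1U$, with
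$$U=\begin{pmatrix}s&s\\s-1&s\end{pmatrix},\qquad D_n=\operatorname{diag}(1,\alpha_n).$$
For $s>1$, we have $U^\top=DUD^{-1}$, where $D=\operatorname{diag}(s-1,s)$ commutes with every $D_n$. Transposing the product shows that the polynomial $P$ is invariant under reversal. ∎

For $a\ge3$ and $\gamma\le\beta$, FB with $\alpha_n=(n-1)/(n+a-1)$ has objective gap at most $(a-1)^2\|z_0-z^*\|^2/(2\gamma(N+a-2)^2)$ after $N$ iterations [6, 18]. By Proposition 4.2, the reversed sequence satisfies the same bound on quadratic problems. On general convex problems, it behaves differently.

**Corollary 4.3.** *Let $a\ge3$ and $\alpha_n=(N-n-1)/(N-n+a-1)$ for $1\le n<N$. With constants depending only on $a$,*
$$\mathcal W(\alpha)\asymp1,\qquad\mathcal W_b(\alpha)\asymp N^{-\frac{2a+3}{a+3}}.$$
*In particular, $\mathcal W_b(\alpha)\asymp N^{-3/2}$ for $a=3$.*

*Proof.* Write $k=N-n\ge1$. Induction on $k$ gives $t_n=(k+a)/(a+1)$, so $S_n\asymp k^2$. Also $\pi_n=\prod_{i=k+1}^{N-1}\frac{i-1}{i+a-1}\asymp(k/N)^a$. Hence $q_n\asymp k^{2+2a/3}N^{-1-2a/3}$, and $S_{n^*}\asymp N^{(2a+3)/(a+3)}$. Apply Theorems 3.6 and 3.10. ∎

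### 4.3. Summable decreasing sequences

One of the sequences tested in [16] has the form $\alpha_n=(1+cn(\log n)^p)^{-1}$, with $c>0$ and $p>1$. It is strictly decreasing and summable. Our last result shows that $c$ must depend on the number of iterations in order to accelerate, and it gives a rule for choosing $c$.

**Corollary 4.4.** *The following hold as $N\to\infty$.*

1. *For a fixed nonincreasing sequence $(\alpha_n)_{n\ge1}$ in $[0,1]$, we have $\mathcal W_b(\alpha_1,\dots,\alpha_{N-1})\asymp1/N$, with constants depending on the sequence.*
2. *For fixed $p>1$ and $\alpha_n=(1+cn(\log n)^p)^{-1}$ with $c=16(\log N)^{1-p}/N^2$, we have $\mathcal W_b(\alpha)\asymp\log N/N^2$.*

*Proof.* (1) If $\alpha_n\equiv1$, then $t_n=N-n+1$ and $t_{n^*}=\lfloor\sqrt N\rfloor$. Otherwise, $(\pi_n)$ decays geometrically, so $t_1$ and $n^*$ are bounded independently of $N$. In both cases $S_{n^*}\asymp N$, and Theorem 3.10 applies.

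(2) For $m=\lceil N/2\rceil$, we have $-\log\pi_m=(2+o(1))\log N$. Thus $q_m\le N\pi_m^{2/3}\le1$ for large $N$, that is, $n^*\le m$. Since $1-\alpha_n\le16\log N/N$ for $n<N$, we also have $t_n\ge N/(32\log N)$ for $n\le3N/4$. Hence $S_{n^*}\ge N^2/(C\log N)$. The claim follows from Theorems 3.10 and 3.12. ∎

## 5. Conclusions

We determined the worst-case objective gap of NFB, up to absolute constants, for every nonincreasing inertial sequence in $[0,1]$. Requiring the inertia to decrease costs nothing on quadratic problems. It costs exactly one logarithm on bounded domains, and it rules out acceleration in general. On bounded domains, no nonincreasing sequence is asymptotically better than the constant $1-3\log N/N$.

The upper bounds concern convex minimization under Assumption 3.1, which we do not claim to be the widest possible step-size range. They do not cover the saddle-point formulations or the larger steps used in the experiments of [16]. The dimension of the example in Proposition 3.9 may grow with $N$, and we do not know the rates on bounded domains of fixed dimension.
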